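# Preference Ambiguity Can Force Order $T$ Breakpoints: Sharp Rates for Step-like Approximation in Multistage Robust Spectral Risk Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Xu and Zheng solve multistage distributionally robust spectral risk problems after replacing the risk spectra by step functions with $J$ common breakpoints. For Lipschitz spectra, $T$ stages and nonnegative costs of total at most one, their error bound has order $T/J$. Under this normalization we find the exact order of the worst-case error when breakpoints and weights are chosen optimally for the preferences. With at least $J$ preference states, it is $\min\{1,T/J^2\}$ for Lipschitz spectra and $\min\{1,T/J\}$ for bounded spectra, for any fixed bound $L>2$ on the Lipschitz modulus or the oscillation. The error is $O(\sqrt T/J^2)$ when the preference distribution is known, so both losses are caused by ambiguity. We also find the exact dependence on the number $M$ of preference states and on a lower bound for the averaged spectra. A small fixed accuracy requires order $T^{1/4}\min\{M,\sqrt T\}^{1/2}$ breakpoints in the Lipschitz class and $T^{1/4}\min\{M,T\}^{3/4}$ in the bounded class. The lower bounds hold for moment-type ambiguity sets and linear programs of polynomial size. Finally, for a fixed mixture of expectation and CVaR whose level has prescribed nondegenerate mean and variance on a fine lattice, the optimal error has order $\min\{1,\sqrt T/J\}$.

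## 1 Introduction

A spectral risk measure (SRM), due to Acerbi [1], integrates the quantile function of a loss against a nondecreasing weight called the risk spectrum. If the spectrum is a step function with $J$ breakpoints, the SRM is a convex combination of $J+1$ conditional values-at-risk (CVaRs) and fits into a linear program; see, e.g., Pichler [6]. Li, Tong and Xu [4] let the spectrum depend on a random preference state and average over that state. Wu, Xu and Zheng [8] nest these averages over $T$ stages. In their MARSRM model the distribution of the state is known. In their distributionally robust model, DR-MARSRM, each stage uses the worst distribution with a given mean and covariance.

The stage programs of [8] share their CVaR terms among all preference states. The number of common breakpoints therefore measures the size of the approximation. For $L$-Lipschitz spectra, [8, Theorem 4.3] bounds the error in the optimal value by adding up a one-stage estimate of Wang and Xu [7]. If the costs are nonnegative with total at most one, this gives order $LT/J$. The bound for MARSRM in [8, Corollary 4.1] has the same order. A recent step approximation for static risk constraints with bounded losses [9] is also of first order in $1/J$. We know of no published lower bound for the robust multistage problem.

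In this paper we ask how far the order $T/J$ can be improved for DR-MARSRM when the modeller may adapt the breakpoints, the weights and even the ambiguity set to the true preferences. The table gives the answer when at least $J$ preference states are allowed. Each entry is an exact worst-case order, truncated at one, for a fixed bound $L>2$ on the Lipschitz modulus or the oscillation.

| Preference information | Lipschitz spectra | Bounded spectra |
|---|---|---|
| Known distribution (baseline) | $\sqrt T/J^2$ | $\sqrt T/J^2$ |
| Ambiguous, averaged spectra above a fixed $\lambda\in(0,\frac12]$ | $\sqrt T/J^2$ | $\sqrt T/J$ |
| Ambiguous, spectra may vanish | $T/J^2$ | $T/J$ |

Two separate effects appear under ambiguity. Steep spectra cost a factor $J$, and spectra that vanish on an initial interval cost a factor $\sqrt T$. A well-chosen grid removes both effects for a single spectrum. Our contributions are the following.

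- **Minimax rate.** Theorem 2.1 gives one formula for the optimal error in terms of $T$, $J$, the number $M$ of preference states and the lower bound $\lambda$. Its constants depend only on $L$, and no logarithmic factor is lost.

- **Choice of breakpoints.** We construct one grid for $M$ spectra. At fixed accuracy it needs only $O(M^{1/2})$ or $O(M^{3/4})$ times as many points as the worst single spectrum, in the Lipschitz and bounded classes respectively.

- **Lower bounds.** We construct spectra that start to rise at different quantile levels. Each can be made the worst case by a perturbation of the upper tail that adds almost no variance. A stopped random walk then accumulates the one-stage errors. Only $O(J)$ equally likely scenarios per stage are needed.

- **Application.** For the mean–CVaR spectra used in the experiments of [8], with fixed mixing weight and random level, moment ambiguity changes the error from $O(\sqrt T/J^2)$ to order $\min\{1,\sqrt T/J\}$. This requires nondegenerate moments and a sufficiently fine support (Theorem 5.1).

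Several of our tools are borrowed. Summing conditional variances to gain a square root of the horizon is familiar from reinforcement learning; see Azar, Munos and Kappen [2]. A square-root scaling of distortions also underlies the limit theorem of Madan, Pistorius and Stadje [5]. Adaptive bisection goes back to Birman and Solomyak [3]. Graded meshes, and lifting points to a paraboloid so that each is exposed, are classical.

Section 2 sets up the problem and states the main theorem. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats the mean–CVaR model, and Section 6 concludes.

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The positive constants $c,C$ may change from line to line and depend only on $L$ unless stated otherwise. The relation $a\asymp b$ means $cb\le a\le Cb$.

## 2 Robust Spectral Risk and Its Step-like Approximation

A risk spectrum is a nondecreasing, right-continuous function $\sigma:[0,1]\to\mathbb R_+$ with integral one. Put
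$$
h_\sigma(z)=\int_0^z\sigma(y)\,dy,\qquad \rho_\sigma(Z)=\int_0^1F_Z^{\leftarrow}(z)\sigma(z)\,dz .
$$
The function $h_\sigma$ is convex and satisfies $0\le h_\sigma(z)\le z$. If $Z$ takes values in $[0,1]$, then
$$
\rho_\sigma(Z)=\int_0^1\bigl(1-h_\sigma(F_Z(y))\bigr)\,dy. \tag{2.1}
$$
Order the points of a finite probability space, and let $0=\pi_0<\dots<\pi_K=1$ be the cumulative probabilities. The probability vector $w^\sigma_k=h_\sigma(\pi_k)-h_\sigma(\pi_{k-1})$ satisfies
$$
w^\sigma\cdot Z\le\rho_\sigma(Z)\quad\text{for all }Z,\quad\text{with equality if } Z_1\le\dots\le Z_K, \tag{2.2}
$$
by the Hardy–Littlewood rearrangement inequality.

For $\beta\in[0,1]$, let $\mathscr G(\beta,L)$ consist of the spectra with $\sigma(z')-\sigma(z)\le L(z'-z)^\beta$ for $z<z'$. The case $\beta=1$ is the Lipschitz class of [8, Theorem 4.3]. The case $\beta=0$ is a class of bounded spectra, which contains $\mathrm{CVaR}_\alpha$ when $L\ge 1/(1-\alpha)$.

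### 2.1 The DR-MARSRM Model

**Definition 2.1 (Preference model).** A model $P\in\mathscr P(\beta,L,M,\lambda)$ specifies, for each $t=2,\dots,T$:

- a set $\mathcal S_t$ of at most $M$ preference states;
- a spectrum $\sigma_{t,s}\in\mathscr G(\beta,L)$ for each $s\in\mathcal S_t$;
- a nonempty closed set $\mathcal Q_t$ of distributions on $\mathcal S_t$ such that $\sigma_{t,Q}:=\mathbb E_Q[\sigma_{t,s}]\ge\lambda$ on $[0,1]$ for every $Q\in\mathcal Q_t$.

Its stage risk measure is $\rho_t=\max_{Q\in\mathcal Q_t}\rho_{\sigma_{t,Q}}$. The model has *moment type* if each $\mathcal Q_t$ consists of all distributions on $\mathcal S_t$ with a prescribed mean and covariance, as in [8].

The optimal value $V_1$ is defined by the recursion
$$
V_t(x_{t-1},\xi_t)=\min\bigl\{c_tx_t+\rho_{t+1}(V_{t+1}(x_t,\xi_{t+1})):\ A_tx_t=b_t-E_tx_{t-1},\ x_t\ge0\bigr\}, \tag{2.3}
$$
where $\xi_t=(c_t,b_t,A_t,E_t)$, the data $x_0,\xi_1$ are deterministic, and the risk term is absent at $t=T$. An *instance* is a choice of data satisfying the following assumption.

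**Assumption 2.1.** (a) The $\xi_t$ are independent and finitely supported. (b) Along every feasible trajectory, the feasible sets in (2.3) are nonempty and compact. (c) Along every feasible trajectory, $c_tx_t\ge0$ and $\sum_tc_tx_t\le1$.

Parts (a) and (b) come from [8, Assumption 3.1]. Part (c) fixes the scale; a total cost bound $R$ multiplies all errors by $R$. Write $\rho_{2:T}$ for the nested composition of $\rho_2,\dots,\rho_T$. By monotonicity and translation equivariance, $V_1$ is the minimum of $\rho_{2:T}(\sum_tc_tx_t)$ over policies.

### 2.2 Step-like Surrogates and the Minimax Error

**Definition 2.2 ($J$-step surrogate).** A $J$-step surrogate specifies, for each $t$, a grid with at most $J$ breakpoints in $(0,1)$ and a nonempty compact set $\mathcal T_t$ of spectra that are constant on its cells. Its stage risk measure is $\hat\rho_t=\max_{\tau\in\mathcal T_t}\rho_\tau$. The corresponding value of (2.3) is $\hat V_1$.

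The projections used in [8] are surrogates, but $\mathcal T_t$ need not be related to $\mathcal S_t$ or $\mathcal Q_t$. Define
$$
\mathcal E_J(P)=\inf_{J\text{-step surrogates}}\ \sup_{\text{instances}}|V_1-\hat V_1|.
$$
Thus the surrogate may depend on the preferences and, as in [8, Theorem 4.3], must serve all cost data. For $T\ge2$ and $J,M\ge1$, put
$$
m=\min\{M,J\},\qquad
\mathcal R=\min\left\{1,\ \frac{m^{1-\beta}}{J^2}\sqrt{\frac{T}{\max\{\lambda,\ m^{-1-\beta},\ 1/T\}}}\right\}. \tag{2.4}
$$

**Theorem 2.1.** *Let $L>2$ and $\lambda\in[0,\frac12]$. Suppose that $\beta\in\{0,1\}$, or that $\beta\in[0,1]$ and $M\ge J$. Then*
$$
\sup_{P\in\mathscr P(\beta,L,M,\lambda)}\mathcal E_J(P)\asymp\mathcal R .
$$
*The same holds if the supremum is restricted to models of moment type.*

This follows from Theorems 3.1 and 4.1 below. For $M\ge J$, the order is $\min\{1,T/J^{1+\beta}\}$ if $\lambda=0$ and $\min\{1,\sqrt T/J^{1+\beta}\}$ if $\lambda>0$ is fixed. A known distribution corresponds to $M=1$, because the averaged spectrum again lies in $\mathscr G(\beta,L)$. This gives the table in Section 1. We can also solve for the number of breakpoints.

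**Corollary 2.1.** *Let $L>2$, $\lambda=0$ and $\beta\in\{0,1\}$, and fix a sufficiently small $\varepsilon>0$. Up to constants depending on $L$ and $\varepsilon$, the least $J$ with $\sup_P\mathcal E_J(P)\le\varepsilon$ is*
$$
J_*=T^{1/4}\min\{M,\ T^{1/(1+\beta)}\}^{(3-\beta)/4}.
$$

**Proof.** We have $\mathcal R=\min\{1,r(J)\}$, where $r(J)=J^{-2}\min\{Tm^{1-\beta},\sqrt T\,m^{(3-\beta)/2}\}$. Treat $J$ as a real variable. If $M\le T^{1/(1+\beta)}$ then $M\le J_*$, and otherwise $J_*=T^{1/(1+\beta)}<M$. In both cases $r(J_*)=1$. Since $\sqrt J\,r(J)$ is nonincreasing, $\mathcal R=1$ for $J\le J_*$ and $\mathcal R\le\sqrt{J_*/J}$ for $J\ge J_*$. ∎

## 3 Upper Bounds

Given a grid, let $\bar\sigma$ be obtained by averaging $\sigma$ over each cell. Then $h_{\bar\sigma}$ is the piecewise linear interpolant of $h_\sigma$, so $h_{\bar\sigma}\ge h_\sigma$. Cell averaging commutes with averaging over preference states. The *cell-average surrogate* has $\mathcal T_t=\{\bar\sigma_{t,Q}:Q\in\mathcal Q_t\}$.

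### 3.1 Propagation of the Error

The first lemma identifies the interpolation estimate that we need.

**Lemma 3.1.** *Let $e,v>0$. Suppose that for all $t$ and $Q\in\mathcal Q_t$, the function $h=h_{\sigma_{t,Q}}$ and its interpolant $\bar h$ satisfy*
$$
\bar h-h\le e\,\min\bigl\{1,\ \bar h/v,\ (1-\bar h)/v\bigr\}^{2/3}\quad\text{on }[0,1]. \tag{3.1}
$$
*Then, for every instance, the cell-average surrogate satisfies*
$$
0\le V_1-\hat V_1\le e\min\{T,\,8\sqrt{T/v}\}.
$$
*The same bound holds for the true suboptimality of any policy that is optimal for the surrogate.*

**Proof.** By (2.1), $\hat\rho_t\le\rho_t$, so $\hat V_1\le V_1$. Let $Z_T\in[0,1]$ be the total cost of an optimal policy for the surrogate. Define $Z_t=\rho_{t+1}(Z_{t+1})$ backwards at each node of the scenario tree. Then $Z_1\ge V_1$ is the true risk of this policy, and it suffices to bound $Z_1-\hat V_1$.

At each stage-$t$ node, order the children by $Z_{t+1}$ and choose $Q$ attaining $Z_t$. Assign to the children the probabilities $w^{\bar\sigma}$, where $\sigma=\sigma_{t+1,Q}$. Let $\hat{\mathbb E}$ denote expectation under the resulting law on paths. By (2.2) and backward induction,
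$$
\hat{\mathbb E}Z_T\le\hat\rho_{2:T}(Z_T)=\hat V_1 .
$$

Fix a node, and let $F$ be the nominal conditional distribution function of $Z_{t+1}$. Under the new law its distribution function is $G=\bar h\circ F$. Let $\mu_t$ and $s_t^2$ be the mean and variance of $G$. By (2.1) and (2.2),
$$
\delta_t:=Z_t-\mu_t=\int_0^1(\bar h-h)(F(y))\,dy\in[0,e].
$$
Chebyshev's inequality gives $\min\{G(y),1-G(y)\}\le s_t^2/(y-\mu_t)^2$. Hence (3.1) yields
$$
\delta_t\le e\int_{\mathbb R}\min\Bigl\{1,\frac{s_t^2}{v(y-\mu_t)^2}\Bigr\}^{2/3}dy=\frac{8es_t}{\sqrt v}.
$$
The conditional mean of $(1-Z_{t+1})^2$ is $(1-Z_t+\delta_t)^2+s_t^2$, which is at least $(1-Z_t)^2+s_t^2$. Summing over $t$ gives $\sum_t\hat{\mathbb E}s_t^2\le1$. By the Cauchy–Schwarz inequality,
$$
Z_1-\hat V_1\le Z_1-\hat{\mathbb E}Z_T=\sum_{t<T}\hat{\mathbb E}\delta_t\le e\min\{T,\,8\sqrt{T/v}\}. \qquad ∎
$$

### 3.2 Construction of a Common Grid

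Condition (3.1) demands extra accuracy where $h$ is small. These regions differ from one preference state to another. The following lemma bounds the cost of serving all of them.

**Lemma 3.2.** *Let $\sigma_1,\dots,\sigma_M\in\mathscr G(\beta,L)$ and let $n$ be a power of two. Assume $\beta\in\{0,1\}$ or $M\ge n$. Put $m_n=\min\{M,n\}$, $e=m_n^{1-\beta}/n^2$ and $v_0=m_n^{-1-\beta}$. There is a grid with at most $Cn$ breakpoints on which each $h_l=h_{\sigma_l}$ and its interpolant satisfy*
$$
d_l(z):=\bar h_l(z)-h_l(z)\le Ce\,\min\bigl\{z,\ 1-z,\ \bar h_l(z)/v_0\bigr\}^{2/3}. \tag{3.2}
$$

**Proof.** The function $d_l$ vanishes at the grid points, among which we count $0$ and $1$. On each open cell, $|d_l'|$ is at most the oscillation of $\sigma_l$ there. Thus
$$
d_l(z)\le\operatorname{dist}(z,\text{grid})\times(\text{oscillation of $\sigma_l$ on the open cell containing $z$}). \tag{3.3}
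$$
Neither factor increases when points are added. We add points in two steps and count them in a third.

*Step 1: the terms $z$ and $1-z$.* Take the points $\frac12(j/n)^3$ and $1-\frac12(j/n)^3$ for $j=0,\dots,n$. All cells have length at most $2/n$, and
$$
\operatorname{dist}(z,\text{grid})\le 3\min\{z,1-z\}^{2/3}/n .
$$
If $\beta=1$ or $M\ge n$, the oscillation in (3.3) is at most $2Ln^{-\beta}=2Lne$.

Otherwise $\beta=0$ and $M<n$. The function $\sum_l(\sigma_l-\sigma_l(0))$ is nondecreasing with values in $[0,ML]$. For each $j\in[n]$, add the first point, if any, at which it is at least $jML/n$. Each $\sigma_l$ then oscillates by at most $ML/n=Lne$ on every open cell. In all cases,
$$
d_l(z)\le6Le\min\{z,1-z\}^{2/3}.
$$

*Step 2: the term $\bar h_l/v_0$.* Note that $d_l\le\bar h_l$. If $M\ge n$, then $v_0=e$, and $d_l\le(6Le)^{1/3}\bar h_l^{2/3}$ completes the proof.

Assume $M<n$ and put $A=ev_0^{-2/3}$, so that $A^3=M^{5-\beta}/n^6$. For a dyadic interval $I=[a,b]$, let $\omega_l(I)=(b-a)(\sigma_l(b)-\sigma_l(a))$. Call $I$ *bad for $l$* if
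$$
\omega_l(I)>\max\{A^3,\ Ah_l(a)^{2/3}\}.
$$
Start with the dyadic intervals of length $1/n$, and repeatedly bisect any interval that is bad for some $l$. The process terminates because $\omega_l(I)\le L(b-a)$. Add all resulting endpoints to the grid.

By (3.3), $d_l\le\max\{A^3,Ah_l^{2/3}\}$. Where $d_l\le A^3$, we have $d_l\le Ad_l^{2/3}\le A\bar h_l^{2/3}$. Since also $h_l\le\bar h_l$, we obtain $d_l\le A\bar h_l^{2/3}$ everywhere. This proves (3.2).

*Step 3: the number of bisections.* Fix $l$ and a dyadic length $\ell\le1/n$. Let $I_1,\dots,I_k$ be the dyadic intervals of length $\ell$ that are bad for $l$, listed from left to right. Put $x_i=\omega_l(I_i)/A^3$.

On $I_{r+1}$ we have $\sigma_l\ge\ell^{-1}\sum_{j\le r}\omega_l(I_j)$. Integrating over $I_2,\dots,I_{i-1}$ bounds $h_l$ from below at the left endpoint of $I_i$. As $I_i$ is bad,
$$
x_i>\max\Bigl\{1,\ \Bigl(\sum_{r=1}^{i-2}\sum_{j=1}^rx_j\Bigr)^{2/3}\Bigr\}.
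$$
We claim that $x_i\ge(i/12)^4$. This is clear for $i\le12$. For $i\ge13$ we have $(i-2)^4\ge i^4/2$, and induction gives
$$
x_i\ge\Bigl(\frac{(i-2)^6}{30\cdot12^4}\Bigr)^{2/3}\ge\frac{i^4}{2\cdot10^4}\ge\Bigl(\frac i{12}\Bigr)^4 .
$$
If $\beta=1$, then $A^3x_k\le L\ell^2$. If $\beta=0$, then $A^3\sum_ix_i\le L\ell$. In both cases,
$$
k^{5-\beta}\le C\ell^{1+\beta}/A^3=C(n/M)^{5-\beta}(n\ell)^{1+\beta}.
$$
Hence $k\le C(n/M)(n\ell)^{1/5}$. Summing over dyadic $\ell\le1/n$ and over $l\in[M]$ shows that there are at most $Cn$ bisections. ∎

**Theorem 3.1.** *Let $L>0$ and $\lambda\in[0,1]$, and assume $\beta\in\{0,1\}$ or $M\ge J$. Every $P\in\mathscr P(\beta,L,M,\lambda)$ has a $J$-step cell-average surrogate with $0\le V_1-\hat V_1\le C\mathcal R$ for all instances. Optimal policies of this surrogate are $C\mathcal R$-optimal for $P$.*

**Proof.** Let $C_0\ge1$ be the constant bounding the number of breakpoints in Lemma 3.2. If $J<C_0$, then $\mathcal R\ge C_0^{-2}$, and any grid works because all errors are at most one. Otherwise choose a power of two $n\in(J/(2C_0),J/C_0]$. Apply Lemma 3.2 at each stage, repeating spectra if there are fewer than $M$.

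The right side of (3.2) is concave in $\bar h_l(z)$. By Jensen's inequality, (3.2) therefore also holds for $h=h_{\sigma_{t,Q}}$ and its interpolant. These functions satisfy $\lambda z\le h(z)\le\bar h(z)\le z$. With $v=\max\{\lambda,v_0\}\le1$, we get
$$
\min\{z,\bar h(z)/v_0\}\le\bar h(z)/v,\qquad 1-z\le(1-\bar h(z))/v .
$$
So (3.1) holds with $Ce$ in place of $e$. Finally, $e\le Cm^{1-\beta}/J^2$ and $v_0\ge m^{-1-\beta}$, and Lemma 3.1 gives the result. ∎

## 4 Lower Bounds

From now on each stage has $K$ equally likely scenarios, and $U$ equals $k/K$ in scenario $k$. For levels $z_j\in[0,1]\cap\mathbb Z/K$ and coefficients $\theta_j\ge0$, the equality case of (2.2) gives
$$
\rho_\sigma\Bigl(-\sum_j\theta_j\mathbf 1\{U\le z_j\}\Bigr)=-\sum_j\theta_jh_\sigma(z_j). \tag{4.1}
$$
We also use the following elementary fact.

**(F)** If $K\ge2/\delta$, every closed interval of length at least $4\delta$ contains points $z-\Delta,z,z+\Delta$ of $\mathbb Z/K$ with $\Delta\ge\delta$.

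### 4.1 From One Stage to Many

The effect of a one-stage error over many stages depends on the variance that accompanies it.

**Definition 4.1.** Let $\rho^+$ and $\rho^-$ be the two measures $\rho_t$ and $\hat\rho_t$, in either order. An *$(e,v)$-witness* at stage $t$ is a vector $X\in\mathbb R^K$ with $\max X-\min X\le2$, together with a probability vector $w$, such that
$$
w\cdot Z\le\rho^+(Z)\ \text{ for all }Z,\qquad w\cdot X\ge\rho^-(X)+e,\qquad\operatorname{Var}_w(X)\le v .
$$

**Lemma 4.1.** *Let $0<e\le1$ and $e^2\le v\le4$. If every stage $t=2,\dots,T$ has an $(e,v)$-witness, there is an instance with*
$$
|V_1-\hat V_1|\ge c\min\{1,\ eT,\ e\sqrt{T/v}\}.
$$
*It has $K$ equally likely scenarios and $O(\sqrt T/e)$ variables per stage. The constants are absolute.*

**Proof.** At least $(T-1)/2\ge T/4$ stages have witnesses with the same order of the two measures. Call these stages *active*, and use that order to define $\rho_t^\pm$ at all stages.

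At an active stage with witness $(X_t,w_t)$, let $W_t$ be $X_t-\rho_t^-(X_t)$ rounded down to a multiple of $e/2$. Then
$$
|W_t|\le3,\qquad\rho_t^-(W_t)\le0,\qquad w_t\cdot W_t\ge e/2,\qquad\operatorname{Var}_{w_t}(W_t)\le4v .
$$
At the other stages take $W_t=0$ and let $w_t$ be uniform. Every SRM dominates the mean, so $w_t\cdot Z\le\rho_t^+(Z)$ at all stages.

Put $b=1/(32\max\{1,\sqrt{vT}\})$ and define
$$
Y_1=\tfrac12,\qquad Y_t=Y_{t-1}+bW_t\,\mathbf 1\{|Y_{t-1}-\tfrac12|\le\tfrac14\}.
$$
Then $Y_t\in[0,1]$. Backward induction gives $\rho^-_{2:T}(Y_T)\le\frac12$ and $\rho^+_{2:T}(Y_T)\ge\mathbb E_wY_T$, where $\mathbb E_w$ refers to the product of the $w_t$.

Under this product law, write $Y_T=\frac12+D+N$, where $D\ge0$ is the sum of the conditional mean increments and $N$ is the martingale part. We have $\mathbb E_wN^2\le4b^2vT\le1/256$. Hence $|N|\le1/8$ with probability at least $3/4$.

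On that event there are two possibilities. If the walk never stops, then $D\ge Tbe/8$. If it stops, then $|D+N|>1/4$, so $D>1/8$. Therefore
$$
\rho^+_{2:T}(Y_T)-\rho^-_{2:T}(Y_T)\ge\mathbb E_wD\ge\tfrac3{32}\min\{1,Tbe\},
$$
and $Tbe=\frac1{32}\min\{eT,e\sqrt{T/v}\}$.

It remains to realize $Y_T$ as a cost in (2.3). The walk lives on $\mathcal Y=[0,1]\cap(\frac12+\frac{be}2\mathbb Z)$, which has $O(\sqrt T/e)$ points. Let $\Pi_t(k)$ be the $0$–$1$ matrix of the map $Y_{t-1}\mapsto Y_t$ in scenario $k$. Fix $x_1\in\mathbb R^{\mathcal Y}$ to be the unit vector at $\frac12$, and impose $x_t=\Pi_t(k)x_{t-1}$. Set $c_T=(y)_{y\in\mathcal Y}$ and let all other costs be zero. Assumption 2.1 holds, and the total cost is $Y_T$. ∎

**Remark 4.1.** The value error can be turned into a decision error. Let the first stage put a fraction $\theta\in[0,1]$ into the loss $Y_T$ and the rest into a sure loss halfway between $V_1$ and $\hat V_1$. Both objectives are affine in $\theta$, with opposite slopes. The surrogate chooses the wrong endpoint and loses $|V_1-\hat V_1|/2$.

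### 4.2 A Hard Ambiguity Set

A badly approximated spectrum matters only if it is the worst case for some loss. To use Lemma 4.1, that loss should also have small variance. The next lemma arranges both properties for many spectra at once.

**Lemma 4.2.** *Let $L>2$. There are $a\in(0,\frac1{36}]$ and $\kappa\in(0,1]$, depending only on $L$, with the following property. Let $\beta\in[0,1]$, $\lambda\in[0,\frac12]$ and $n\ge1$, and let $K$ be a multiple of $12$. Put*
$$
a_l=(l-1)a/n,\qquad I_l=[a_l,a_{l+1}],\qquad u=a^2n^{-1-\beta}.
$$
*There are spectra $\sigma_l\in\mathscr G(\beta,L)$ with $\sigma_l\ge\lambda$, and nondecreasing functions $B_l$ of $U$, such that for all $l\in[n]$:*

1. *$h_{\sigma_l}(z)=\lambda z+(1-\lambda)\kappa n^{1-\beta}(z-a_l)^2\le\lambda+u$ for $z\in I_l$;*
2. *$\max B_l-\min B_l\le\sqrt u$;*
3. *$\max_{k\in[n]}\rho_{\sigma_k}(X)$ is attained at $k=l$, both for $X=B_l$ and for $X=B_l-\mathbf 1\{U\le z\}$ with $z\in I_l\cap\mathbb Z/K$.*

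**Proof.** Choose $a\le1/36$ with $2/(1-a)^2<L$, and let $H(z)=(z-a)_+^2/(1-a)^2$. Put $y_j=\frac12+\frac j{12}$ for $j\in[6]$. Fix $C^2$ functions $\phi_1,\dots,\phi_6$ on $[0,1]$ that vanish on $[0,\frac12]$ and satisfy $\phi_i(y_j)=\mathbf 1\{i=j\}$.

Define $g_l$ by $g_l(0)=g_l'(0)=0$ and $g_l''=2n^{1-\beta}\mathbf 1_{I_l}$. Then $0\le g_l\le1$ on $[0,1]$, and $g_l(z)=n^{1-\beta}(z-a_l)^2\le u$ on $I_l$.

Choose distinct points $p_1,\dots,p_n\in[0,1]^4$ from the lattice of spacing $1/\lceil n^{1/4}\rceil$. They satisfy
$$
\|p_k-p_l\|^2\ge\frac1{4\sqrt n}\qquad(k\ne l). \tag{4.2}
$$
Let $\zeta_l=(-p_l,\|p_l\|^2,0)\in\mathbb R^6$, and define
$$
f_l=H+\kappa\Bigl[g_l+\sum_{j=1}^6\bigl(\zeta_{l,j}-g_l(y_j)\bigr)\phi_j\Bigr],\qquad\sigma_l=\lambda+(1-\lambda)f_l' .
$$
Then $f_l=\kappa g_l$ on $[0,a]$ and $f_l(y_j)=H(y_j)+\kappa\zeta_{l,j}$. In particular $f_l(0)=f_l'(0)=0$ and $f_l(1)=1$.

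The coefficients of the $\phi_j$ are bounded by $5$ in absolute value. Hence $f_l''=2/(1-a)^2+O(\kappa)$ on $(a,1]$, with an absolute constant, and $f_l$ is convex for small $\kappa$. The function $f_l'-\kappa g_l'$ is Lipschitz with modulus $2/(1-a)^2+O(\kappa)$. Over an interval of length $x\le1$, the function $g_l'$ increases by at most $2n^{1-\beta}\min\{x,1/n\}\le2x^\beta$. Thus $\sigma_l\in\mathscr G(\beta,L)$ and $\sigma_l\ge\lambda$ for a sufficiently small $\kappa=\kappa(L)$. Property 1 follows from the formula for $g_l$.

Now fix $l$. Put $\eta=4u\sqrt n$ and $\theta=(2p_l,1)\in\mathbb R_+^5$, and let
$$
B_l=-\eta\sum_{j=1}^5\theta_j\mathbf 1\{U\le y_j\}.
$$
Its oscillation is at most $9\eta=36an^{-\beta/2}\sqrt u\le\sqrt u$, which proves property 2.

We have $\sum_{j\le5}\theta_j\zeta_{k,j}=\|p_k-p_l\|^2-\|p_l\|^2$. For $z\in[0,a]\cap\mathbb Z/K$, formula (4.1) therefore gives
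$$
\rho_{\sigma_k}\bigl(B_l-\mathbf 1\{U\le z\}\bigr)=\gamma_l-\lambda z-(1-\lambda)\kappa\bigl[g_k(z)+\eta\|p_k-p_l\|^2\bigr],
$$
where $\gamma_l$ depends on neither $k$ nor $z$. Let $z=0$ or $z\in I_l$. The bracket is at most $u$ for $k=l$. By (4.2), it is at least $u$ for $k\ne l$. This proves property 3. ∎

### 4.3 Lower Bound for All Surrogates

**Theorem 4.1.** *Let $L>2$, $\beta\in[0,1]$ and $\lambda\in[0,\frac12]$. For all $J,M\ge1$ there is a model of moment type in $\mathscr P(\beta,L,M,\lambda)$, with a scalar preference parameter and the same preferences at every stage, that has the following property. For every $T\ge2$, every multiple $K\ge CJ$ of $12$ and every $J$-step surrogate, some instance with $K$ equally likely scenarios per stage satisfies*
$$
|V_1-\hat V_1|\ge c\,\mathcal R .
$$
*The instance has $O(J^2\sqrt T)$ variables per stage.*

**Proof.** Apply Lemma 4.2 with $n=\max\{1,\min\{\lfloor M/2\rfloor,J\}\}$, so that $m/3\le n\le m$.

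*Step 1: the ambiguity set.* If $M=1$, use one state with spectrum $\sigma_1$. Otherwise let $\mathcal S=\{l,-1/l:l\in[n]\}$, assign $\sigma_l$ to both $l$ and $-1/l$, and prescribe mean $0$ and variance $1$. The distribution with masses $1/(1+l^2)$ at $l$ and $l^2/(1+l^2)$ at $-1/l$ is feasible. Hence the stage risk measure is $\rho=\max_l\rho_{\sigma_l}$.

*Step 2: a one-stage error.* Fix a stage, and let $\hat\rho$ be its surrogate measure. Some $I_l$ has at most $J/n$ breakpoints in its interior. It therefore contains an interval of length at least $a/(J+n)\ge a/(2J)$ lying in one closed cell. Put $\delta=a/(8J)$ and require $K\ge2/\delta$. By (F), this interval contains three lattice points with equal spacing $\Delta\ge\delta$.

Write $X_z=B_l-\mathbf 1\{U\le z\}$. Both terms are nondecreasing in $U$, so
$$
\rho_\tau(X_z)=\rho_\tau(B_l)-h_\tau(z)\quad\text{for every spectrum }\tau. \tag{4.3}
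$$
For the surrogate's spectra, $h_\tau$ is affine on the cell. The second difference of $z\mapsto\hat\rho(X_z)$ at the three points is thus nonnegative. By properties 1 and 3, the second difference of $z\mapsto\rho(X_z)$ equals $-2(1-\lambda)\kappa n^{1-\beta}\Delta^2$. At one of the three points $z$ we must therefore have
$$
|\rho(X_z)-\hat\rho(X_z)|\ge e:=\tfrac14\kappa n^{1-\beta}\delta^2 .
$$

*Step 3: control of the variance.* Put $v=4(\lambda+u)$. By properties 1 and 2, every spectrum $\tau$ with $h_\tau(z)\le h_{\sigma_l}(z)$ satisfies
$$
\operatorname{Var}_{w^\tau}(X_z)\le\bigl(\sqrt{h_\tau(z)}+\sqrt u\bigr)^2\le v .
$$
If $\rho(X_z)\ge\hat\rho(X_z)+e$, then $(X_z,w^{\sigma_l})$ is an $(e,v)$-witness.

Otherwise $\hat\rho(X_z)\ge\rho(X_z)+e$. Let $\tau$ be a surrogate spectrum attaining $\hat\rho(X_z)$. If $h_\tau(z)\le h_{\sigma_l}(z)$, then $(X_z,w^\tau)$ is an $(e,v)$-witness. If $h_\tau(z)>h_{\sigma_l}(z)$, then (4.3) and property 3 give
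$$
\rho_\tau(B_l)-\rho(B_l)=\hat\rho(X_z)-\rho(X_z)+h_\tau(z)-h_{\sigma_l}(z)\ge e .
$$
In this case $(B_l,w^\tau)$ is an $(e,v)$-witness, by property 2.

*Step 4: conclusion.* Every stage has an $(e,v)$-witness. Since $e\le u\le\frac12$, we have $e^2\le v\le4$. Moreover $e\asymp m^{1-\beta}/J^2$ and $v\asymp\max\{\lambda,m^{-1-\beta}\}$. Lemma 4.1 completes the proof. ∎

**Remark 4.2.** With $K$ equally likely scenarios, the exact linear program in [8, Proposition 4.1] uses $K$ CVaR levels. Take $\beta=\lambda=0$, a large multiple $K$ of $12$, $T,M\ge K$ and $J=\lfloor K/C\rfloor$ in Theorem 4.1. Then $\mathcal R=1$. For this model, any surrogate that keeps at most a small constant fraction of that number of levels has an error bounded below by a positive constant, wherever the levels are placed.

**Remark 4.3.** The number $2$ in the hypothesis $L>2$ cannot be lowered. If $\beta=1$ and $L<2$, then $1=\int\sigma\le\sigma(0)+L/2$. Theorem 3.1 then applies with $\lambda=1-L/2$ and gives error $O(\sqrt T/J^2)$ for every $M$.

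## 5 Application to the Randomized Mean–CVaR Model

The spectra in Section 4 were designed for the lower bound. We now show that ambiguity also lowers the rate for the mean–CVaR spectra of [8], with a fixed mixing weight and a random level.

Fix $\lambda,\bar\alpha\in(0,1)$, $\mu\in(0,\bar\alpha)$ and a variance $0<\varsigma^2<\mu(\bar\alpha-\mu)$. In this section, constants depend on these four numbers. Let $\mathcal S_K=[0,\bar\alpha]\cap\mathbb Z/K$, and let $\mathcal Q_K$ consist of the distributions on $\mathcal S_K$ with mean $\mu$ and variance $\varsigma^2$. Let $P_K$ be the model whose risk measure at every stage is
$$
\rho(Z)=\max_{Q\in\mathcal Q_K}\mathbb E_{\alpha\sim Q}\bigl[\lambda\mathbb E Z+(1-\lambda)\mathrm{CVaR}_\alpha(Z)\bigr].
$$

**Theorem 5.1.** *If $K\ge CJ$, then $\mathcal Q_K$ is nonempty and*
$$
\mathcal E_J(P_K)\asymp\min\{1,\sqrt T/J\}.
$$
*If $\mathcal Q_K$ is replaced by any one of its elements, the optimal error is at most $C\sqrt T/J^2$.*

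**Proof.** Both upper bounds follow from Theorem 3.1 with $\beta=0$ and $L=1/(1-\bar\alpha)$. For the second, apply it to the averaged spectrum with $M=1$.

For the lower bound, put $z_0=\mu+\varsigma^2/\mu<\bar\alpha$ and $\delta=(\bar\alpha-z_0)/(8J)$. Assume $K\ge\max\{2/\delta,1/\varsigma^2\}$. Fix a stage of a surrogate. By (F), one closed cell contains lattice points $z-\Delta,z,z+\Delta\in[z_0,\bar\alpha]$ with $\Delta\ge\delta$. Let
$$
X=\mathbf 1\{U>z\},\qquad X'=\tfrac12\mathbf 1\{U>z-\Delta\}+\tfrac12\mathbf 1\{U>z+\Delta\}.
$$
By (4.1), $\hat\rho(X)=\hat\rho(X')$. With $r(\alpha)=(1-z)/(1-\alpha)$, the same formula gives
$$
\mathrm{CVaR}_\alpha(X)=\min\{1,r(\alpha)\},\qquad
\mathrm{CVaR}_\alpha(X)-\mathrm{CVaR}_\alpha(X')=\frac{(\Delta-|\alpha-z|)_+}{2(1-\alpha)}. \tag{5.1}
$$

We first construct a feasible distribution with an atom at $z$. Put $\alpha_*=\mu-\varsigma^2/(z-\mu)\in[0,\mu-\varsigma^2]$. Let $\alpha_-\le\alpha_*<\alpha_+\le\mu$ be consecutive lattice points, and put $\psi(\alpha)=(\alpha-\alpha_-)(\alpha-\alpha_+)$. Then $0\le\psi\le1$ on $\mathcal S_K$. Every signed measure of mass one with the prescribed moments satisfies
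$$
\mathbb E\,\psi(\alpha)\ge\varsigma^2,\qquad\mathbb E[(\alpha-y)(\alpha-z)]=(z-\mu)(y-\alpha_*)\quad(y\in\mathbb R). \tag{5.2}
$$
Let $Q_*$ be the unique such measure on $\{\alpha_-,\alpha_+,z\}$. Its weights are the expectations of the three Lagrange basis polynomials, and these are nonnegative by (5.2). So $Q_*\in\mathcal Q_K$.

Let $q$ be the quadratic that interpolates $r$ at $\alpha_-,\alpha_+,z$. Its expectation is the same under all $Q\in\mathcal Q_K$ and equals $\mathbb E_{Q_*}\mathrm{CVaR}_\alpha(X)$. The interpolation error formula gives
$$
q(\alpha)-r(\alpha)=\frac{\psi(\alpha)(z-\alpha)}{(1-\alpha)(1-\alpha_-)(1-\alpha_+)},
$$
which is at least $\psi(\alpha)(z-\alpha)$ for lattice points $\alpha\le z$. Since $r$ is convex, so is $q$. For $\alpha\ge z$ it follows that
$$
q(\alpha)-1\ge\frac{q(z)-q(\alpha_+)}{z-\alpha_+}(\alpha-z)=\frac{\alpha-z}{1-\alpha_+}\ge\alpha-z .
$$
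Thus $q(\alpha)-\mathrm{CVaR}_\alpha(X)\ge\psi(\alpha)|\alpha-z|$ on $\mathcal S_K$. Adding the second identity in (5.1) yields
$$
q(\alpha)-\mathrm{CVaR}_\alpha(X')\ge\tfrac12\Delta\,\psi(\alpha)\qquad(\alpha\in\mathcal S_K).
$$
Take expectations under an arbitrary $Q\in\mathcal Q_K$ and use (5.2). Since $\mathbb EX=\mathbb EX'$, we obtain
$$
\rho(X)-\rho(X')\ge\tfrac12(1-\lambda)\varsigma^2\delta .
$$
The surrogate gives $X$ and $X'$ the same value, so it errs by at least $e=(1-\lambda)\varsigma^2\delta/4$ on one of them. That variable, together with the vector $w^\sigma$ of a spectrum attaining the larger of its two risk values, is an $(e,1)$-witness. Lemma 4.1 now gives the lower bound. ∎

## 6 Concluding Remarks

For bounded total cost, the Lipschitz error bound of [8] improves from $T/J$ to $T/J^2$. With many preference states and $L>2$, no choice of common breakpoints improves it further. For spectra that are only bounded, $T/J$ is itself the optimal order. In both classes the linear dependence on the horizon comes from preference ambiguity. It drops to $\sqrt T$ when the number of preference states is fixed, or when all averaged spectra keep a fixed positive weight on the mean.

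These results concern guarantees that hold uniformly over the cost data. They do not cover grids that are revised while a particular instance is solved, or unbounded spectra such as the proportional hazard transform. Our hard instances have state dimension polynomial in $T$ and $J$. It remains open whether the lower bounds persist for programs of polynomial size in fixed state dimension.

## References

[1] C. Acerbi, Spectral measures of risk: a coherent representation of subjective risk aversion, *J. Bank. Finance* 26 (2002), 1505–1518.

[2] M. G. Azar, R. Munos and H. J. Kappen, Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model, *Mach. Learn.* 91 (2013), 325–349.

[3] M. Sh. Birman and M. Z. Solomyak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, *Mat. Sb.* 73 (1967), 331–355.

[4] M. Li, X. Tong and H. Xu, Randomization of spectral risk measure and distributional robustness, arXiv:2212.08871 (2022).

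[5] D. Madan, M. Pistorius and M. Stadje, On dynamic spectral risk measures, a limit theorem and optimal portfolio allocation, *Finance Stoch.* 21 (2017); arXiv:1301.3531.

[6] A. Pichler, Spectral risk measures, with adaptions for stochastic optimization, arXiv:1209.3570 (2012).

[7] W. Wang and H. Xu, Robust spectral risk optimization when information on risk spectrum is incomplete, *SIAM J. Optim.* 30 (2020), 3198–3229.

[8] Q. Wu, H. Xu and H. Zheng, Multistage robust average randomized spectral risk optimization, arXiv:2409.00892 (2024).

[9] A unified approach to risk-constrained reinforcement learning, arXiv:2612.07728 (2026).
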